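\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{tikz}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{definition}
\declaretheorem[sibling=theorem]{fact}
\declaretheorem[sibling=theorem]{observation}

\title{Unique Coloring and Semidefinite Rank Beyond Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirka, Smedira, and Williamson \cite{MSW} ask which $k$-colorable graphs with a $k$-clique have an optimal dual solution of rank $n-k+1$ for the vector coloring semidefinite program. Such a solution forces the primal optimum to be a coloring. They answer the question for planar graphs and $k=4$ by using Fowler's theorem that uniquely 4-colorable planar graphs are 3-trees. Their motivation, however, was a much larger class: the graphs with a clique on $\mu+1$ vertices, where $\mu$ is the Colin de Verdi\`ere invariant. The analog of the four-color theorem is now known to fail in this class. We ask whether the analog of Fowler's theorem fails too.

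We show that it holds for every $k\geq 4$. A uniquely $k$-colorable graph that contains $K_{k-1}$ and has no $K_{k+1}$ minor is a $(k-1)$-tree. Consequently, for $k$-colorable graphs with a $K_k$ and no $K_{k+1}$ minor, four properties coincide: having a dual optimum of rank $n-k+1$, having a unique primal optimum, being uniquely colorable, and being a $(k-1)$-tree. This covers all such graphs with $\mu=k-1$, and the equivalence is false for $\mu=k$.

The main step is a description, for every $t\geq3$, of the densest $t$-connected graphs that contain $K_t$ and have no $K_{t+2}$ minor. They are the graphs glued together along $t$-cliques from joins of $K_{t-3}$ with planar triangulations.
\end{abstract}

\section{Introduction}

A {\em $k$-coloring} of a graph $G=(V,E)$ on $n$ vertices is a partition of $V$ into at most $k$ independent sets. The graph is {\em uniquely $k$-colorable} if $n\geq k$ and there is exactly one such partition. The simplest examples are the {\em $(k-1)$-trees}, which are grown from $K_k$ by repeatedly joining a new vertex to an existing clique of size $k-1$. Two computer-assisted theorems describe the 4-colorings of planar graphs. The four-color theorem \cite{AH,RSST} says that a 4-coloring exists, and a theorem of Fowler \cite{Fowler} says that it is unique only for 3-trees.

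Unique colorings arise naturally in semidefinite programming. Karger, Motwani, and Sudan \cite{KMS} relax graph coloring to the {\em strict vector chromatic number} semidefinite program (SDP), which we write here next to its dual:
\begin{equation*}
\begin{array}{lllll}
\text{minimize} & \alpha & \qquad & \text{maximize} & -\sum_i S_{ii}\\
\text{subject to} & X_{ij}=\alpha \quad \forall ij\in E, & & \text{subject to} & \sum_{i\neq j}S_{ij}\geq 1,\\
(P) & X_{ii}=1 \quad \forall i\in V, & & (D) & S_{ij}=0\quad \forall ij\notin E,\ i\neq j,\\
& X\succeq 0, & & & S\succeq 0.
\end{array}
\end{equation*}
A $k$-coloring yields a solution of $(P)$ of rank at most $k-1$: put $X_{ij}=1$ if $i$ and $j$ have the same color, and $X_{ij}=-1/(k-1)$ otherwise. Mirka, Smedira, and Williamson \cite{MSW} (MSW) call this the {\em reference solution}. It is optimal when $G$ contains $K_k$. If in addition $(D)$ has an optimal solution of rank at least $n-k+1$, which MSW call {\em sufficiently high rank}, then the reference solution is the only optimum, and solving the SDP colors the graph.

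MSW prove that $(k-1)$-trees have a dual of sufficiently high rank, and that every graph with such a dual is uniquely colorable. For planar graphs with a $K_4$, Fowler's theorem closes the gap between these two statements. In general the gap is real, and MSW leave the characterization open.

The planar case was meant as one instance of a broader program. The Colin de Verdi\`ere invariant $\mu(G)$ \cite{CDV,HLS} is a minor-monotone parameter, defined through coranks of generalized Laplacians, that is at most 3 exactly for planar graphs. Colin de Verdi\`ere conjectured that $\mu(G)+1$ colors always suffice. MSW hoped that duals of high rank would prove this for graphs with a clique on $\mu(G)+1$ vertices. The conjecture has since been disproved \cite{OAIcdv}, as has Hadwiger's conjecture \cite{OAIhad}, and the clique does not help, because it can be added to a counterexample as a separate component. So the existence of a coloring does not extend from planar graphs to this class. The question of this paper is whether the description of the {\em unique} colorings, and with it the description of the graphs of high dual rank, does extend.

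We show that it does, and under weaker hypotheses. For every $k\geq4$, {\em a uniquely $k$-colorable graph that contains $K_{k-1}$ and has no $K_{k+1}$ minor is a $(k-1)$-tree} (Theorem \ref{thm:fowler}). It follows that a $k$-colorable graph with a $K_k$ and no $K_{k+1}$ minor has a dual of sufficiently high rank if and only if it is uniquely colorable, if and only if it is a $(k-1)$-tree (Theorem \ref{thm:sdp}). This solves the characterization problem of MSW whenever $\mu(G)=k-1$, where the graphs in question turn out to be those of the stacked polytopes. The bound on $\mu$ is best possible: we give a uniquely $k$-colorable graph with a $K_k$, $k+7$ vertices, and $\mu=k$ that has no dual of sufficiently high rank.

These results rest on an extremal theorem. With $t=k-1$, a uniquely $k$-colorable graph is $t$-connected and has at least $tn-\binom{t+1}{2}$ edges. We prove that a $t$-connected graph with a $K_t$ and no $K_{t+2}$ minor has at most this many edges, and we find all the graphs attaining the bound (Theorem \ref{thm:extremal}). They are assembled from planar triangulations, so the problem for every $k$ reduces to Fowler's theorem. The reduction does not use a computer.

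For $t\leq 5$, Mader \cite{Mader} proved the same edge bound with no assumption on connectivity or cliques, and the extremal graphs are known from work of Wagner \cite{Wagner} and J{\o}rgensen \cite{J7,J8}. The cases $k\leq6$ of our coloring theorem can be deduced from their results. Mader's bound fails for every $t\geq6$, and for large $t$ it fails by a factor of order $\sqrt{\log t}$ \cite{Kostochka,Thomason}. The closest earlier result for general $t$ is due to Wollan \cite{Wollan}, who found the exact number of edges that forces a $K_{2,t}$ minor rooted at $t$ given vertices of a $t$-connected graph. We regard the inequality in Theorem \ref{thm:extremal} as essentially his. What is new is the case of equality, which is exactly the case that uniquely colorable graphs fall into. Our induction uses Mader's idea of contracting an edge that lies in few triangles. Kriesell \cite{Kriesell,Kriesell10} earlier combined extremal theorems for minors with the edge count of uniquely colorable graphs, in order to find a $K_k$ minor in them for $k\leq10$.

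Section \ref{sec:prelim} collects the known results that we use. Section \ref{sec:extremal} proves the extremal theorem. Section \ref{sec:rank} derives the results on colorings and dual rank and gives the example with $\mu=k$. Section \ref{sec:open} discusses the clique hypothesis and lists some open questions.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple. We write $e(G)$ for the number of edges of $G$, and $G/xy$ for the graph obtained by contracting the edge $xy$. For $Y\subseteq V$, the set $N(Y)$ consists of the vertices outside $Y$ that have a neighbor in $Y$. A {\em separator} is a vertex set whose deletion leaves a disconnected graph. The {\em join} $G\vee H$ is the disjoint union of $G$ and $H$ together with all edges between them. An edge is {\em dominating} if every other vertex is adjacent to one of its ends. We use Menger's theorem freely.

Suppose that $G$ is $k$-colorable and has a $k$-clique with indicator vector $\mathbf 1_Q$. The inequality $\mathbf 1_Q^TX\mathbf 1_Q\geq0$ shows that the optimal value of $(P)$ is $-1/(k-1)$. For $X$ optimal and $S$ feasible we have $0\leq \operatorname{tr}(XS)\leq\sum_iS_{ii}-1/(k-1)$, and the right-hand side vanishes for $S=\mathbf 1_Q\mathbf 1_Q^T/(k(k-1))$. This gives the usual complementary slackness condition.

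\begin{fact}\label{fact:slack}
If $G$ is $k$-colorable and contains $K_k$, then $(P)$ and $(D)$ both have value $-1/(k-1)$, and $SX=0$ for all optimal $X$ and $S$.
\end{fact}

We rely on the following published results.

\begin{fact}[{\cite[Theorem 3.3]{MSW}}]\label{fact:msw}
For a $(k-1)$-tree on $n$ vertices, $(D)$ has an optimal solution of rank at least $n-k+1$.
\end{fact}

\begin{fact}[Fowler \cite{Fowler}]\label{fact:fowler}
Every uniquely 4-colorable planar graph is a 3-tree. In particular, it has a vertex of degree 3.
\end{fact}

\begin{fact}[\cite{CDV,HLS,FM}]\label{fact:mu}
The invariant $\mu$ is minor-monotone, $\mu(K_m)=m-1$, and $\mu(G)\leq\mu(G-v)+1$ for every vertex $v$. Planar graphs have $\mu\leq 3$. A chordal graph with clique number $k\geq2$ has $\mu=k$ if some $(k-1)$-clique has three common neighbors, and $\mu=k-1$ otherwise.
\end{fact}

Given a cycle $C$, a {\em $C$-cross} is a pair of disjoint paths that meet $C$ exactly in their ends, such that the ends of the two paths alternate around $C$. The next fact is the two paths theorem of Jung, Seymour, Shiloach, Thomassen, and Robertson and Seymour. It is the case of \cite[Theorem 1.3]{KTW} in which no reduction applies.

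\begin{fact}\label{fact:cross}
Let $C$ be a cycle in a graph $H$, and suppose that $|N_H(Y)|\geq4$ for every nonempty $Y\subseteq V(H)\setminus V(C)$. Then either $H$ has a $C$-cross, or $H$ has a plane drawing in which $C$ bounds a face.
\end{fact}

Finally, we recall some standard properties of planar triangulations.

\begin{fact}\label{fact:tri}
Every planar triangulation with at least four vertices is obtained by gluing copies of $K_4$ and 4-connected triangulations along triangles. A 4-connected triangulation contains no $K_4$, the neighbors of each of its vertices form a cycle of length at least 4, and the ends of each of its edges have exactly two common neighbors.
\end{fact}

\section{Extremal Graphs with a Large Clique}\label{sec:extremal}

Throughout this section we fix $t\geq3$ and put
\[
f(n)=tn-\binom{t+1}{2},\qquad\text{so that}\qquad f(t+m)=\binom t2+tm .
\]
We first describe the extremal graphs. They are the analogs for general $t$ of the cockades in \cite{J7,J8}.

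\begin{definition}
A {\em piece} is either $K_{t+1}$ or a graph $K_{t-3}\vee P$, where $P$ is a 4-connected planar triangulation. In the second case the vertices of the $K_{t-3}$ are the {\em apices} of the piece. A {\em $t$-cockade} is a graph with a tree decomposition in which every bag induces a piece and every two adjacent bags intersect in a clique of size $t$. We call these cliques the {\em joints}.
\end{definition}

The $t$-trees are the $t$-cockades whose pieces are all complete. Every clique of a cockade lies in a bag, so gluing two $t$-cockades along a $t$-clique gives another $t$-cockade. By Fact \ref{fact:tri}, then, $K_{t-3}\vee P$ is a $t$-cockade for every planar triangulation $P$ on $m\geq4$ vertices. Its number of edges is
\begin{equation}\label{eq:count}
\binom{t-3}{2}+(t-3)m+(3m-6)=f(m+t-3).
\end{equation}

\begin{observation}\label{obs:cockade}
A $t$-cockade on $n$ vertices is $t$-connected, contains $K_t$, has $f(n)$ edges, and has no $K_{t+2}$ minor. Each joint is a separator. A vertex that is in no joint lies in just one piece, and that piece contains all its neighbors.
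\end{observation}

The properties in the first sentence hold for pieces and are preserved by gluing along a $t$-clique. The others follow from the definition of a tree decomposition. The main result of this section is a converse.

\begin{restatable}{theorem}{extremal}\label{thm:extremal}
Let $G$ be a $t$-connected graph on $n$ vertices that contains $K_t$ and has no $K_{t+2}$ minor. Then $e(G)\leq f(n)$, with equality if and only if $G$ is a $t$-cockade.
\end{restatable}

The proof takes three lemmas. The first says that in a $(t+1)$-connected graph it is enough to find a single vertex with the right neighborhood. Call $w$ a {\em hub} if its neighborhood is the disjoint union of a clique $A$ of size $t-3$ and the vertex set of a cycle $C$, with every vertex of $A$ adjacent to every vertex of $C$. The cycle need not be induced.

\begin{lemma}\label{lem:hub}
Let $G$ be a $(t+1)$-connected graph on $n$ vertices with at least $f(n)$ edges and no $K_{t+2}$ minor. If $G$ has a hub, then $G$ is a $t$-cockade.
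\end{lemma}

\begin{proof}
Let $w$, $A$, and $C$ be as above, and let $H=G-A-w$. A nonempty set $Y\subseteq V(H)\setminus V(C)$ contains no neighbor of $w$, so $A\cup N_H(Y)$ separates $Y$ from $w$ in $G$. Hence $|N_H(Y)|\geq4$, and Fact \ref{fact:cross} applies.

A $C$-cross together with $C$ would give a $K_4$ minor of $H$ in which every branch set meets $C$. The $t-2$ vertices of the clique $A\cup\{w\}$ would extend it to a $K_{t+2}$ minor of $G$. So $H$ has a plane drawing in which $C$ bounds a face. Placing $w$ in that face shows that $G-A$ is planar. Since $e(G)\geq f(n)$, equation \eqref{eq:count} forces $G-A$ to be a triangulation and each vertex of $A$ to be adjacent to all other vertices. Thus $G$ is a $t$-cockade.
\end{proof}

The second lemma supplies edges to contract. Call an edge {\em light} if its ends have at most $t-1$ common neighbors. Let $R$ be a $t$-clique in a $(t+1)$-connected graph $G=(V,E)$. Then
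\begin{equation}\label{eq:expand}
|N(Y)|\geq t+1\qquad\text{whenever }\ \emptyset\neq Y\subsetneq V\setminus R,
\end{equation}
because $N(Y)$ is either a separator or all of $V\setminus Y$. A {\em fragment} is a nonempty set $Y\subseteq V\setminus R$ with $|N(Y)|=t+1$. It is {\em minimal} if no proper subset is a fragment.

\begin{lemma}\label{lem:light}
Let $G$ be a $(t+1)$-connected graph with no $K_{t+2}$ minor, let $R$ be a $t$-clique, and let $Y$ be a minimal fragment. Let $uv$ be an edge with $v\in Y$ and $u\notin R$. Then $uv$ is light in each of the following cases:
\begin{enumerate}
\item[(a)] $u\notin Y$;
\item[(b)] every vertex of $R$ has a neighbor outside $R\cup Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be the set of common neighbors of $u$ and $v$, and suppose that $|W|\geq t$. We will find $t$ disjoint paths from $R$ to $W$ that avoid $u$ and $v$. These paths, together with $\{u\}$ and $\{v\}$, are the branch sets of a $K_{t+2}$ minor, which is a contradiction.

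Put $Z=N(Y)$ and $H=G[Y\cup Z]-\{u,v\}$, and note that $W\subseteq V(H)$. Suppose that a set $F$ of at most $t-1$ vertices meets every path from $Z\setminus\{u\}$ to $W$ in $H$. Let $Y'$ be the vertex set of a component of $H-F$ that meets $W$. Then $Y'$ avoids $Z$, so $Y'\subseteq Y\setminus\{v\}$ and $N_G(Y')\subseteq F\cup\{u,v\}$. By \eqref{eq:expand}, $Y'$ is a fragment, contrary to the minimality of $Y$. Hence $H$ has $t$ disjoint paths from $Z\setminus\{u\}$ to $W$, each with only its first vertex in $Z$. Call them the inner paths, and let $q$ be the vertex of $Z$ that they miss. If $u\notin Y$, then $q=u$.

If $q\notin R$, let $R'=R$. If $q\in R$, then $q\neq u$, so we are in case (b). We then choose a neighbor $q'$ of $q$ outside $R\cup Y$ and let $R'=(R\setminus\{q\})\cup\{q'\}$. The graph $G-q$ is $t$-connected, so it has $t$ disjoint paths from $R'$ to $Z\setminus\{q\}$. Each starts outside $Y$ and has only its last vertex in $Z$, so each avoids $Y$. If $q\in R$, add the edge $qq'$ to the start of the path from $q'$. In both cases we have $t$ disjoint paths from $R$ to $Z\setminus\{q\}$ that avoid $Y\cup\{u\}$. Continuing them along the inner paths gives the required paths.
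\end{proof}

Deleting a part of a $t$-connected graph may destroy the connectivity of the rest. For the induction we therefore prove a stronger statement, in which some vertices provide connectivity but their edges are not counted. A {\em fan} from a vertex $v$ to a $t$-set $R\not\ni v$ consists of $t$ paths from $v$ to the vertices of $R$ that share only $v$. We call $(G,R,T)$ a {\em rooted triple} if $G$ has no $K_{t+2}$ minor, $R$ is a $t$-clique of $G$, and $T\subseteq V(G)\setminus R$ is a set of vertices each of which has a fan to $R$ in $G$. In a $t$-connected graph every vertex outside $R$ has such a fan.

\begin{lemma}\label{lem:triple}
If $(G,R,T)$ is a rooted triple, then $e(G[R\cup T])\leq f(t+|T|)$. If equality holds and $T\neq\emptyset$, then $G[R\cup T]$ is a $t$-cockade.
\end{lemma}

\begin{proof}
Choose a counterexample with $n=|V(G)|$ minimum, and subject to this with $|T|$ minimum. Write $V=V(G)$ and $J=G[R\cup T]$. Then $T\neq\emptyset$, $e(J)\geq f(t+|T|)$, and $J$ is not a $t$-cockade.

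\medskip\noindent{\em Step 1: if $Y\subsetneq V\setminus R$ meets $T$, then $|N(Y)|\geq t+1$.}

Suppose that $Z=N(Y)$ has at most $t$ vertices, and put $T_1=T\cap Y$ and $T_2=T\setminus Y$. Consider the fan of any vertex of $T_1$. Each of its paths meets $Z$. So $|Z|=t$, and each path has exactly one vertex in $Z$, lies in $Y$ before that vertex, and avoids $Y$ after it.

Let $G_1$ be $G[Y\cup Z]$ with $Z$ made into a clique. Contracting the final segments of one fan shows that $G_1$ is a minor of $G$. The initial segments of the fans show that $(G_1,Z,T_1)$ is a rooted triple, and $G_1$ has $|Y|+t<n$ vertices. Also $(G,R,T_2)$ is a rooted triple with $|T_2|<|T|$. So the lemma holds for $J_1=G_1[Z\cup T_1]$ and for $J_2=G[R\cup T_2]$.

Every edge of $J$ is either an edge of $J_2$ or an edge of $J_1$ with an end in $T_1$. Therefore
\[
e(J)\leq\Big(e(J_1)-\binom t2\Big)+e(J_2)\leq t|T_1|+f(t+|T_2|)=f(t+|T|),
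\]
and equality holds throughout. Thus $J_1$ is a $t$-cockade, $J_2$ is a $t$-cockade unless $T_2=\emptyset$, and every edge of $J_1$ with an end in $T_1$ belongs to $J$.

Let $D$ be a component of $G[T_1]$. Since $J_1$ is $t$-connected, every vertex of $Z$ has a neighbor in $D$. The corresponding edges belong to $J$, so $Z\subseteq R\cup T_2$. If $T_2=\emptyset$, then $Z=R$ and $J=J_1$ is a $t$-cockade, a contradiction. So $J_2$ is a $t$-cockade.

Suppose that two vertices $a,b\in Z$ are nonadjacent in $G$. Contracting $D$ into $a$ shows that $J_2+ab$ is a minor of $G$. It is $t$-connected, so $(J_2+ab,R,T_2)$ is a rooted triple with fewer than $n$ vertices and $f(t+|T_2|)+1$ edges. This contradicts minimality. Hence $Z$ is a clique of $G$, and $J$ is obtained by gluing $J_1$ and $J_2$ along $Z$. So $J$ is a $t$-cockade, again a contradiction.

\medskip\noindent{\em Step 2: $T=V\setminus R$, and $G$ is $(t+1)$-connected and has no hub.}

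Suppose that $s\in V\setminus(R\cup T)$. By Step 1, every subset of $V\setminus(R\cup\{s\})$ that meets $T$ has at least $t$ neighbors in $G-s$. By Menger's theorem, $(G-s,R,T)$ is a rooted triple, and it is a smaller counterexample. So $T=V\setminus R$ and $J=G$. We have $n\geq t+2$, since otherwise $G=K_{t+1}$.

Suppose that $Z$ is a separator of size at most $t$. The clique $R$ meets at most one component of $G-Z$; let $Y$ be the vertex set of another. Step 1 gives $Y=V\setminus R$, and the fans give $N(Y)=R$. Then $Z=R$ and $G-Z=G[Y]$ is connected, which is absurd. So $G$ is $(t+1)$-connected, and by Lemma \ref{lem:hub} it has no hub.

\medskip\noindent{\em Step 3: if $xy$ is an edge with $x\notin R$, then $x$ and $y$ have at least $t-1$ common neighbors. If $xy$ is light, then $G/xy$ is a $t$-cockade.}

Let $c$ be the number of common neighbors. The graph $G/xy$ is $t$-connected, contains $K_t$, and has no $K_{t+2}$ minor. By minimality,
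\[
f(n)-1-c\leq e(G/xy)\leq f(n-1)=f(n)-t .
\]
So $c\geq t-1$. If $c=t-1$, then equality holds and $G/xy$ is a $t$-cockade.

\medskip\noindent{\em Step 4: if $v\notin R$ has degree $t+1$, then its neighborhood contains no $(t-1)$-clique.}

By Step 3, each neighbor of $v$ is nonadjacent to at most one other neighbor of $v$. So the nonadjacent pairs among these $t+1$ vertices are disjoint. If there is a $(t-1)$-clique among them, then there are at most two such pairs, and we can choose distinct neighbors $a,a',b,b'$ so that every such pair is $\{a,a'\}$ or $\{b,b'\}$. Then $aba'b'$ is a cycle, and the other $t-3$ neighbors form a clique that is completely joined to it. So $v$ is a hub, contrary to Step 2.

\medskip\noindent{\em Step 5: every light edge $xy$ with $x,y\notin R$ is dominating.}

Let $z$ be the new vertex of the $t$-cockade $G/xy$. A joint that avoids $z$ would be a separator of size $t$ in $G$. So $z$ lies in every joint, and hence in every piece. Suppose that a vertex $w\neq z$ is not adjacent to $z$. Joints are cliques, so $w$ is in no joint, and all its neighbors lie in the one piece $B$ containing it. Since $z\in B$, the piece is not complete and $w$ is not an apex. By Fact \ref{fact:tri}, $w$ is a hub of $G/xy$. The contraction did not affect $w$ or its neighbors, so $w$ is a hub of $G$, contrary to Step 2.

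\medskip\noindent{\em Step 6: the final contradiction.}

By \eqref{eq:expand}, deleting any one vertex from $V\setminus R$ leaves a fragment. So there is a minimal fragment, and one of its $t+1$ neighbors is outside $R$. Lemma \ref{lem:light}(a) now gives a light edge $xy$ with $x,y\notin R$. By Steps 3 and 5, $G'=G/xy$ is a $t$-cockade whose new vertex $z$ is adjacent to all other vertices and lies in every joint.

The $(t+1)$-clique $R\cup\{z\}$ lies in some piece $B_0$. Noncomplete pieces have no $(t+1)$-clique, so $V(B_0)=R\cup\{z\}$. If $G'=B_0$, then $G$ is a $(t+1)$-connected graph on $t+2$ vertices, so $G=K_{t+2}$, which is impossible. Hence the decomposition tree has a leaf $B$ other than $B_0$. Let $Z$ be its joint, and put $Y=V(B)\setminus Z$.

The vertices of $Y$ lie in no other piece. So $Y$ avoids $R\cup\{z\}$, and
\[
N_G(Y)\subseteq(Z\setminus\{z\})\cup\{x,y\}.
\]
By \eqref{eq:expand}, $Y$ is a fragment of $G$. As $|Z\setminus\{z\}|=t-1$, some vertex of $R$ has no neighbor in $Y$. By Step 5, therefore,
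\begin{equation}\label{eq:nolight}
\text{no edge with both ends in $Y$ is light in $G$.}
\end{equation}
Let $Y^*\subseteq Y$ be a minimal fragment. Every vertex of $R$ is adjacent to $x$ or $y$, so Lemma \ref{lem:light}(b) applies to $Y^*$. Together with \eqref{eq:nolight}, it shows that $Y^*$ is an independent set. Choose $v\in Y^*$. All its neighbors lie in $N_G(Y^*)$, so its degree in $G$ is exactly $t+1$.

If $B$ is complete, then $Z\setminus\{z\}$ is a $(t-1)$-clique in the neighborhood of $v$, contrary to Step 4. So $B=K_{t-3}\vee P$ with $P$ a 4-connected triangulation. Since $P$ has no $K_4$, the joint $Z$ consists of the apices and a triangle of $P$. Thus $v$ is a vertex of $P$. It has at least four neighbors in $P$, and one of them, say $u$, lies in $Y$.

The degree of $v$ in $G'$ is at least $(t-3)+4=t+1$, which is its degree in $G$. So the contraction did not identify two neighbors of $v$. By Fact \ref{fact:tri}, $u$ and $v$ have exactly $(t-3)+2=t-1$ common neighbors in $G'$, and hence they have at most $t-1$ in $G$. This contradicts \eqref{eq:nolight}.
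\end{proof}

\extremal*

\begin{proof}
Apply Lemma \ref{lem:triple} with $R$ a $t$-clique and $T=V\setminus R$. Conversely, $t$-cockades have $f(n)$ edges by Observation \ref{obs:cockade}.
\end{proof}

\section{Unique Colorings and Dual Rank}\label{sec:rank}

We now return to the programs $(P)$ and $(D)$. In this section $k\geq4$ and $t=k-1$. Our aim is the following characterization.

\begin{restatable}{theorem}{sdpthm}\label{thm:sdp}
Let $G$ be a $k$-colorable graph on $n$ vertices that contains $K_k$ and has no $K_{k+1}$ minor. (The last condition holds if $\mu(G)=k-1$.) The following are equivalent:
\begin{enumerate}
\item[(i)] $(D)$ has an optimal solution of rank at least $n-k+1$;
\item[(ii)] $(P)$ has exactly one optimal solution;
\item[(iii)] $G$ is uniquely $k$-colorable;
\item[(iv)] $G$ is a $(k-1)$-tree.
\end{enumerate}
\end{restatable}

The new implication is from (iii) to (iv), and it needs only a clique of size $k-1$.

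\begin{restatable}{theorem}{fowlerthm}\label{thm:fowler}
A graph that contains $K_{k-1}$ and has no $K_{k+1}$ minor is uniquely $k$-colorable if and only if it is a $(k-1)$-tree.
\end{restatable}

Following Kriesell \cite{Kriesell}, we call a coloring a {\em Kempe coloring} if every two of its classes induce a connected subgraph. The next lemma is well known \cite{CG,Xu,Kriesell}; we include the short proof.

\begin{lemma}\label{lem:kempe}
The coloring of a uniquely $k$-colorable graph is a Kempe coloring with $k$ classes. A graph on $n$ vertices that has a Kempe coloring with $k$ classes is $(k-1)$-connected and has at least $(k-1)n-\binom k2$ edges.
\end{lemma}

\begin{proof}
If the unique coloring had fewer than $k$ classes, we could split a class. If two classes induced a disconnected subgraph, we could exchange their colors on one component. Either change gives a different partition.

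Now let $V_1,\dots,V_k$ be a Kempe coloring. There are at least $|V_i|+|V_j|-1$ edges between $V_i$ and $V_j$, and summing over $i<j$ gives the edge bound. Every vertex has a neighbor in each class other than its own. A set of at most $k-2$ vertices misses two classes, whose union is connected and contains a neighbor of every other vertex. So such a set is not a separator.
\end{proof}

Combining this lemma with Theorem \ref{thm:extremal} gives the following.

\begin{corollary}\label{cor:kempe}
If a graph contains $K_{k-1}$, has no $K_{k+1}$ minor, and has a Kempe coloring with $k$ classes, then it is a $(k-1)$-cockade.
\end{corollary}

\fowlerthm*

\begin{proof}
In a $(k-1)$-tree, the colors of the first $K_k$ determine all the others. Conversely, let $G$ be uniquely $k$-colorable, with coloring $c$. By Lemma \ref{lem:kempe} and Corollary \ref{cor:kempe}, $G$ is a $(k-1)$-cockade.

Every $k$-coloring $c'$ of a piece $B$ extends to $G$. Indeed, each branch of the decomposition tree at $B$ is attached to the rest of the graph along a clique of $B$. On that branch we use $c$, with its colors permuted to agree with $c'$ on the clique. It follows that every piece is uniquely $k$-colorable.

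Suppose that some piece is $K_{k-4}\vee P$ with $P$ a 4-connected planar triangulation. Each apex is a color class of the piece by itself, so $P$ is uniquely 4-colorable. By Fact \ref{fact:fowler}, $P$ has a vertex of degree 3, a contradiction. So every piece is $K_k$, and $G$ is a $(k-1)$-tree.
\end{proof}

\sdpthm*

\begin{proof}
The parenthetical remark follows from Fact \ref{fact:mu}. Assume (i), and let $S$ be the dual solution. Write a reference solution as $UU^T$, where $U$ is the $n\times(k-1)$ matrix that assigns to each vertex the corner of a regular simplex corresponding to its color. The rows indexed by a $(k-1)$-clique $R$ form an invertible matrix $U_R$. By Fact \ref{fact:slack} and the rank of $S$, the kernel of $S$ is the column space of $U$. Hence every optimal $X$ has the form $UMU^T$. The constraints of $(P)$ fix the entries of $X$ indexed by $R\times R$, so $U_RMU_R^T=U_RU_R^T$ and $M=I$. This proves (ii).

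Different colorings have different reference solutions, all of them optimal, so (ii) implies (iii). Theorem \ref{thm:fowler} shows that (iii) implies (iv), and Fact \ref{fact:msw} shows that (iv) implies (i).
\end{proof}

For the Colin de Verdi\`ere invariant we can say exactly which $(k-1)$-trees occur.

\begin{corollary}\label{cor:stacked}
The uniquely $k$-colorable graphs that contain $K_{k-1}$ and satisfy $\mu\leq k-1$ are exactly the $(k-1)$-trees in which no $(k-1)$-clique has three common neighbors.
\end{corollary}

\begin{proof}
A graph with $\mu\leq k-1$ has no $K_{k+1}$ minor, and a $(k-1)$-tree is chordal with clique number $k$. Now apply Theorem \ref{thm:fowler} and Fact \ref{fact:mu}.
\end{proof}

These are the graphs of the $(k-1)$-dimensional stacked polytopes \cite{Kleinschmidt}, just as the graphs in Fowler's theorem are those of the 3-dimensional ones.

We end the section by showing that Theorem \ref{thm:sdp} fails if $\mu$, or the size of the excluded minor, is increased by one. MSW found by numerical computation that a certain uniquely 3-colorable graph on 25 vertices has no dual of sufficiently high rank. The planar graph $G_0$ in Figure \ref{fig:example} has the same property, and this can be checked by hand.

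\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85,vertex/.style={circle,draw,inner sep=0pt,minimum size=5.5mm}]
\node[vertex] (a) at (0,-0.7) {$a$};
\node[vertex] (b) at (0,0.7) {$b$};
\node[vertex] (c) at (1.2,0) {$c$};
\node[vertex] (d) at (-1.2,0) {$d$};
\node[vertex] (v1) at (-1,1.7) {$v_1$};
\node[vertex] (v2) at (1,1.7) {$v_2$};
\node[vertex] (v3) at (2.4,0) {$v_3$};
\node[vertex] (v4) at (1,-1.7) {$v_4$};
\node[vertex] (v5) at (-1,-1.7) {$v_5$};
\node[vertex] (v6) at (-2.4,0) {$v_6$};
\draw (a)--(b) (a)--(c) (b)--(c) (a)--(d) (b)--(d);
\draw (v1)--(v2)--(v3)--(v4)--(v5)--(v6)--(v1);
\draw (b)--(v1) (b)--(v2) (c)--(v3) (a)--(v4) (a)--(v5) (d)--(v6);
\draw (v1) .. controls (1,3.2) and (3.3,2.2) .. (3.3,0) .. controls (3.3,-1.2) and (2.2,-1.7) .. (v4);
\end{tikzpicture}
\caption{The graph $G_0$. Its edges are $ab,ac,bc,ad,bd$, the cycle $v_1v_2\cdots v_6$, the chord $v_1v_4$, and $bv_1,bv_2,cv_3,av_4,av_5,dv_6$.}
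\label{fig:example}
\end{figure}

\begin{theorem}\label{thm:example}
The graph $G=K_{k-3}\vee G_0$ contains $K_k$, is uniquely $k$-colorable, and has $\mu(G)=k$, so it has no $K_{k+2}$ minor. For this graph $(P)$ has an optimal solution of rank $k+2$, and every optimal solution of $(D)$ has rank at most $n-k-2$.
\end{theorem}

\begin{proof}
In a 3-coloring of $G_0$ we may assume that $a,b,c,d$ have colors $1,2,3,3$. If $v_1$ had color 3, then $v_2,v_3,v_4$ would be forced to have colors $1,2,3$, and the chord would be monochromatic. So $v_1$ has color 1. This forces $v_2,v_6,v_5,v_4,v_3$ to have colors $3,2,3,2,1$, which is a proper coloring. Hence $G_0$ is uniquely 3-colorable, and $G$ is uniquely $k$-colorable and contains $K_k$.

Let $p_1,p_2,p_3$ be unit vectors in a plane with pairwise inner products $-1/2$, and assign $p_1,p_2,p_3,p_3$ to $a,b,c,d$. In an orthogonal 3-dimensional space take unit vectors $q_1,q_2,q_3$ with pairwise inner products $1/2$, and put
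\[
(s_1,\dots,s_6)=(q_1,\,-q_1,\,q_2,\,-q_3,\,q_3,\,-q_2).
\]
Assign to $v_i$ the unit vector $-\frac12p+\frac{\sqrt3}{2}s_i$, where $p$ is the vector of its neighbor in $\{a,b,c,d\}$. Its inner product with $p$ is $-\frac12$. On the edges $v_1v_2$ and $v_4v_5$ the inner product is $\frac14-\frac34=-\frac12$. On the other five edges among the $v_i$ it is $-\frac18-\frac38=-\frac12$. So the Gram matrix is a solution of $(P)$ for $G_0$ with value $-1/2$ and rank 5.

Given a solution of value $-1/(j-1)$, we can add a vertex adjacent to all others as follows. Give it a unit vector $g$ orthogonal to the old vectors, and replace each old vector $y$ by $-g/j+\sqrt{1-1/j^2}\,y$. The new value is $-1/j$, and the rank grows by one. Doing this $k-3$ times gives an optimal solution for $G$ of rank $k+2$. The bound on the dual rank follows from Fact \ref{fact:slack}.

Finally, $\mu(G)\leq\mu(G_0)+k-3\leq k$ by Fact \ref{fact:mu}. By Theorem \ref{thm:sdp}, $G$ must have a $K_{k+1}$ minor, so $\mu(G)=k$.
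\end{proof}

\section{Further Thoughts and Open Questions}\label{sec:open}

\subsection{The Role of the Clique}

The clique in Theorem \ref{thm:sdp} is part of the setting of MSW, where it makes the reference solution optimal. In Theorem \ref{thm:extremal} the clique is what allows an exact result for all $t$, and it cannot be made smaller. The graph $K_{2,2,2,2,2}$ has 40 edges and no $K_8$ minor \cite{Mader,J8}. So for $t\geq6$ the graph $K_{t-6}\vee K_{2,2,2,2,2}$ is $t$-connected, contains $K_{t-1}$, has no $K_{t+2}$ minor, and has $f(n)+1$ edges.

These graphs are not uniquely $(t+1)$-colorable, and we do not know whether Theorem \ref{thm:fowler} needs a clique at all. Removing the hypothesis would prove Hadwiger's conjecture for uniquely colorable graphs, the problem studied in \cite{Kriesell,Kriesell10}.

\subsection{Open Questions}

By the four-color theorem, every $(k-1)$-cockade is $k$-colorable. Is the same true of every $(k-1)$-connected graph with a $K_k$ and no $K_{k+1}$ minor? Adding a disjoint clique to the counterexamples of \cite{OAIhad,OAIcdv} does not settle this, since the resulting graphs are disconnected.

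Theorem \ref{thm:sdp} assumes that $G$ is $k$-colorable. Suppose instead only that $G$ contains $K_k$, has no $K_{k+1}$ minor, and has an optimal dual solution of value $-1/(k-1)$ and rank $n-k+1$. Must $G$ be a $(k-1)$-tree?

Lastly, although a graph with $\mu(G)=k-1$ need not be $k$-colorable, it may still always have a solution of $(P)$ with $\alpha=-1/(k-1)$. We do not know whether this semidefinite form of Colin de Verdi\`ere's conjecture is true.

\end{document}
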